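# On the price of ethical constraints in covariate-adjusted response-adaptive randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate-adjusted response-adaptive randomization (CARA) is often asked to estimate a treatment effect precisely while keeping the expected response in each stratum below a cap. Xin and Ma (2024) proved that, for a fixed distribution with discrete covariates, a stratified biased coin attains the constrained efficiency bound of Armstrong (2022). We determine what is lost when an active cap must hold exactly in expectation.

First, with one stratum and exponential-family responses whose means are near the cap, the bound is not uniformly attainable even to first order over effects of size $n^{-1/2}$. For any $\eta>0$ and all large $n$, every design that respects the cap and every estimator have relative excess mean squared error at least $(1-\eta)[\{\rho(1-\rho)\}^{-1}-3]/z^2$ somewhere in a bounded range of the standardized effect $z$. Here $\rho$ is the optimal allocation, and the constant is sharp as $z\to\infty$. For normal responses and unbiased estimators, we give an explicit version that holds at finite sample sizes.

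Second, for finitely many strata with active caps and nonparametric responses with exponential moments, we find the exact $n^{-2}$ term of the optimal mean squared error, averaged over smooth priors. We construct a randomized design that attains it and meets the caps for all large $n$.

## 1. Introduction

Response-adaptive trials use accumulating outcomes to balance precision against the welfare of participants. A standard formulation minimizes the variance of the treatment effect estimator subject to a cap on the expected response. The optimal allocation depends on unknown parameters, so it is estimated and tracked during the trial, for instance by the doubly-adaptive biased coin design (DBCD) of Hu and Zhang (2004). CARA lets this allocation depend on covariates; see Tu and Hu (2026) for recent theory.

Armstrong (2022) showed that the bound of Hahn (1998), minimized under the constraint, applies to all adaptive designs. Xin and Ma (2024) proved that stratified DBCD with the stratified difference-in-means estimator attains it. These results fix the distribution and allow the cap to be exceeded by $o_P(1)$. Li and Simchi-Levi (2026) gave a bound in terms of the average propensity of a design, and found the rate at which the first-order benchmark can be approached. Rates for learning Neyman allocation appear in Zhao (2023) and Li, Simchi-Levi and Zhao (2024).

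A second literature measures efficiency by the variance of the allocation proportion. Hu and Rosenberger (2003) related this variance to power through a Taylor expansion. Hu, Rosenberger and Zhang (2006) bounded it from below, Hu, Zhang and He (2009) attained the bound, and Baldi Antognini, Frieri and Zagoraiou (2026) gave a nonparametric version. The closest precedent for our work is Woodroofe and Hardwick (1990). For two normal populations with unit variances, an ethical sampling cost and the maximum likelihood estimator, they constructed a three-stage rule that is Bayes optimal to second order.

To our knowledge, these results do not determine the cost of obeying a cap whose location must be learned. An active cap makes the optimal allocation a ratio with the treatment effect in its denominator. We show that the accuracy of Armstrong's bound is therefore governed by the standardized effect $z$. Since trials are sized to keep $z$ near three, a large sample size does not remove the loss. Our results are as follows.

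* With one stratum and means near the cap, the bound fails at first order for arbitrary estimators (Theorem 3.2). For unbiased estimators and normal responses with equal variances, the gap exceeds 17% when $\rho=1/4$ and $z=2.8$, whatever the sample size (Proposition 3.1).
* For a fixed distribution, each active stratum contributes an explicit term of order $n^{-2}$ to a lower bound over all designs (Theorem 3.1). This term contains the allocation variance bound, and so connects the two notions of efficiency.
* When all strata are active, a coin with increasing feedback meets the caps for large $n$. It shows that the constants in Theorems 3.1 and 3.2 are sharp (Section 4).

Section 2 sets up the problem. Section 3 gives the lower bounds and Section 4 the matching procedure. Section 5 evaluates the bounds and Section 6 concludes. Full proofs are in the Appendix.

## 2. Framework

### 2.1. Setup

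Let $(X_i,Y_i(0),Y_i(1))$, $i\le n$, be i.i.d. with law $P$, where $X_i$ takes values in a finite set $\mathcal X$. Smaller responses are better. As in Armstrong (2022), a *design* chooses $W_i\in\{0,1\}$ from $X_1,\dots,X_n$, the earlier responses and exogenous randomization. It then observes $Y_i=Y_i(W_i)$. Designs may depend on $n$ and may share information across strata.

Write $p(x)=P(X_i=x)$, and let $\mu(x,w)$ and $\sigma^2(x,w)$ be the conditional mean and variance of $Y_i(w)$. Let $n(x)$ and $n(x,w)$ be the stratum and cell counts. Put $\tau_x=\mu(x,1)-\mu(x,0)$. The estimand is $\tau=\sum_xp(x)\tau_x$.

### 2.2. Allocation based on optimization

Given caps $c_x$, the optimal allocation $\rho_x$ solves
$$
\min_\pi\ v_x(\pi)=\frac{\sigma^2(x,1)}{\pi}+\frac{\sigma^2(x,0)}{1-\pi}
\quad\text{subject to}\quad \mu(x,0)+\pi\tau_x\le c_x. \tag{1}
$$
Armstrong's bound is $v=\operatorname{Var}(\tau_X)+\sum_xp(x)v_x(\rho_x)$.

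Call a stratum *inactive* if Neyman allocation $\pi_x^N=\sigma(x,1)/\{\sigma(x,0)+\sigma(x,1)\}$ satisfies the constraint strictly. Call it *active* if $\pi_x^N$ violates the constraint and $\min_w\mu(x,w)<c_x$. In an active stratum, the allocation and Lagrange multiplier are
$$
\rho_x=\frac{c_x-\mu(x,0)}{\tau_x}\in(0,1),\qquad \lambda_x=-\frac{v_x'(\rho_x)}{\tau_x}>0.
$$
In an inactive stratum, $\lambda_x=0$.

**Assumption 2.1.** All $p(x)$ and $\sigma(x,w)$ are positive, the responses have moment generating functions near zero, and each stratum is active or inactive.

Let $H_x=\sum_{i:X_i=x}(Y_i-c_x)$. A design *meets the caps* at $P$ if
$$
E_PH_x\le0\quad\text{for all }x. \tag{2}
$$
This is the constraint in (1) applied to the average propensity $E\,n(x,1)/\{np(x)\}$. Unlike Armstrong's condition, it allows no asymptotic slack.

For a design and an estimator $T$, define the *excess risk*
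$$
\mathcal E_n=n^2E(T-\tau)^2-nv+\sum_x\lambda_xEH_x. \tag{3}
$$
Under (2), the mean squared error is at least $v/n+\mathcal E_n/n^2$. For other designs, (3) charges each violation at its Lagrange multiplier.

## 3. Efficiency bounds under ethical constraints

### 3.1. The second-order bound

For an active stratum, define
$$
A_x=\frac{\sigma^2(x,1)}{\rho_x^3}+\frac{\sigma^2(x,0)}{(1-\rho_x)^3},\qquad
s_x^2=\frac{\rho_x\sigma^2(x,1)+(1-\rho_x)\sigma^2(x,0)}{\tau_x^2},
$$
$$
\kappa_x=\frac{v_x(\rho_x)}{\tau_x}=\frac{\sigma^2(x,1)}{c_x-\mu(x,0)}+\frac{\sigma^2(x,0)}{\mu(x,1)-c_x},\qquad
D=\sum_{x\text{ active}}(A_xs_x^2+\kappa_x^2). \tag{4}
$$
Here $A_x=v_x''(\rho_x)/2$, and $s_x^2$ is the Hu–Rosenberger–Zhang bound for the target $\rho_x$.

We use the submodel $P_\theta$ that tilts $p(x)$ by $e^{\theta_x}$ and the response law in cell $(x,w)$ by $e^{\theta_{xw}y}$. We set $\theta_{x_0}=0$ for a reference stratum $x_0$. Let $\Theta$ be the open set on which Assumption 2.1 holds with the same active strata as at $P$. The least favorable direction is the vector field
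$$
\xi=\sum_{x\ne x_0}(\tau_x-\tau_{x_0})\frac{\partial}{\partial\theta_x}
+\sum_x\left(\frac1{\rho_x}\frac{\partial}{\partial\theta_{x1}}-\frac1{1-\rho_x}\frac{\partial}{\partial\theta_{x0}}\right),
$$
which satisfies $\xi\tau=v$.

A *smooth prior* is a density $q$ that is the fourth power of a smooth function with compact support in $\Theta$. Put $\beta=\operatorname{div}(q\xi)/q$.

**Theorem 3.1.** Let Assumption 2.1 hold and let $q$ be a smooth prior. For every sequence of designs and estimators:

1. $\liminf_n\int\mathcal E_n\,q\ge\int(D-\beta^2)\,q$.
2. If the bias is $o(1/n)$ uniformly on the support of $q$, then $\liminf_n\int\mathcal E_n\,q\ge\int D\,q$.
3. Suppose that $\sqrt{n(x)}\{n(x,1)/n(x)-\rho_x\}$ converges in law to $\mathcal N(0,\omega_x^2(\theta))$ for each active $x$ and each $\theta$ in the support. Then parts 1 and 2 hold with $\omega_x^2$ in place of $s_x^2$.

*Proof outline.* An exact identity expresses the averaged excess risk through the residual of $T$ after the efficient score is removed. Because $\rho_x$ varies with $\theta$, this residual must be correlated with a product of two other scores. The argument combines the van Trees inequality (Gill and Levit, 1995) with second-order scores in the manner of Bhattacharyya (1946). Related curvature terms arise in sequential estimation (Okamoto, Amari and Takeuchi, 1991). See Sections A.1 and A.2. ∎

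**Remark 3.1.** The Cauchy–Schwarz inequality gives $A_xs_x^2\ge\kappa_x^2$. With one active stratum, the term $D/n^2$ is thus asymptotically equivalent to losing $D/v\ge2v/\tau^2$ subjects. This is a quarter of the conventional sample size $7.85v/\tau^2$ for 80% power at the two-sided 5% level. With several strata, each active stratum contributes in full, however small $p(x)$ is.

**Remark 3.2.** For DBCD with tuning parameter $\gamma\ge0$, Hu and Zhang (2004) prove, under their regularity conditions, the limit law in part 3 with
$$
\omega_x^2=s_x^2+\frac{\rho_x(1-\rho_x)+s_x^2}{1+2\gamma}.
$$
For every fixed $\gamma$, DBCD therefore incurs an additional loss that no choice of estimator removes.

### 3.2. Failure of the first-order bound

Consider one stratum with cap $c$, and omit $x$. Put
$$
z=\frac{\sqrt n\,\tau}{\sqrt v},\qquad C(\rho)=\frac1{\rho(1-\rho)}-3\ge1.
$$
Let $P_\circ$ be any nondegenerate law with mean $c$ such that $\int e^{2\bar\theta|y|}dP_\circ<\infty$ for some $\bar\theta>0$. Let $Y(w)$ have law proportional to $e^{\theta_wy}dP_\circ(y)$, where $|\theta_w|\le\bar\theta$. Normal and binary responses are included.

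Fix a closed interval $I\subset(0,1/2)$ of positive length. Let $\mathcal Z(z_1,z_2)$ be the set of $\theta$ at which the cap is active, $\rho\in I$ and $z_1\le z\le z_2$.

**Theorem 3.2.** For every $\eta\in(0,1)$, there are positive constants $L,z_0,\varepsilon_0$, independent of $n$, with the following property. Suppose $z_0\le z_1\le\varepsilon_0\sqrt n$ and a design meets the cap throughout $\mathcal Z(z_1,Lz_1)$. Then every estimator $T$ satisfies
$$
\frac{nE(T-\tau)^2}{v}\ \ge\ 1+(1-\eta)\frac{C(\rho)}{z^2}
$$
at some point of $\mathcal Z(z_1,Lz_1)$.

*Proof outline.* The proof of Theorem 3.1 continues to work for priors that shrink toward $P_\circ$. In this limit $\xi$ is radial. A near-extremal function for Hardy's inequality then gives a prior with $\int\beta^2q$ close to $\int\kappa^2q$, which leaves the term $As^2$. The reduction of a second-order minimax problem to a variational inequality is due to Levit (1980). See Section A.3. ∎

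Taking $z_1=z_0$ gives a relative gap that does not vanish as $n\to\infty$. The constants $L$ and $z_0$ are not explicit. For unbiased estimators, a direct argument gives an explicit bound at each parameter value.

**Proposition 3.1.** Let the responses be normal with common variance $\sigma^2$, with
$$
\mu(0)+\sigma/\sqrt n<c<\{\mu(0)+\mu(1)\}/2.
$$
Let $P'$ be obtained from $P$ by adding $\sigma/\sqrt n$ to both means. Suppose a design meets the cap at $P$ and $P'$. Suppose also that $T$ is unbiased at $P'$ and for all means near those of $P$. Then
$$
\frac{n\operatorname{Var}_P(T)}{v}\ge1+\frac1{(e-1)z^2}.
$$
If $(e-2)(1-2\rho)z\ge2\sqrt{\rho(1-\rho)}$, then $e-1$ may be replaced by $e-2$.

The proof, in Section A.4, applies the method of Chapman and Robbins (1951) to the residual.

## 4. Second-order efficient estimation under CARA

### 4.1. A design that meets the caps

The following procedure runs separately in each stratum and does not need to know $n$.

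1. Assign the first subject by a fair coin.
2. After $j\ge1$ subjects, solve (1) with the sample means and variances and with the cap $c_x-j^{-9/8}$. Call the solution $\hat\rho_j$. Use $\hat\rho_j=1/2$ if a sample variance is zero or undefined, or if there is no solution in $(0,1)$.
3. Let $N_{j1}$ be the number assigned to treatment 1 so far. Assign the next subject to treatment 1 with probability $\pi_j$, the projection of
$$
\hat\rho_j-j^{-1/3}(N_{j1}-j\hat\rho_j) \tag{5}
$$
onto $[\alpha_j,1-\alpha_j]$, where $\alpha_j=1/(2+\log j)$.

Rule (5) is a linearized DBCD with $\gamma=j^{2/3}$. In an active stratum, its feedback term is essentially a multiple of the accumulated sum of $Y_i-c_x$. In this respect it resembles the virtual queues of Neely (2010).

For $\delta>0$, let $\mathcal P_\delta$ consist of the laws such that, for all $x$ and $w$,
$$
p(x)\ge\delta,\qquad\sigma(x,w)\ge\delta,\qquad E\{e^{\delta|Y(w)|}\mid X=x\}\le1/\delta,
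$$
$$
\min_w\mu(x,w)\le c_x-\delta,\qquad\mu(x,0)+\pi_x^N\tau_x\ge c_x+\delta.
$$
Every law that satisfies Assumption 2.1 with all strata active belongs to some $\mathcal P_\delta$. The design uses neither $\delta$ nor knowledge of which arm is better.

**Theorem 4.1.** For every $\delta>0$, there is $n_0$ such that the design meets the caps for all $n\ge n_0$ and all $P\in\mathcal P_\delta$. Moreover, $EH_x=O(n^{-1/8})$ uniformly on $\mathcal P_\delta$.

*Proof outline.* With high probability, $H_x$ follows an autoregression with memory of order $j^{1/3}$, centered at $-j^{-1/8}$. Estimation error moves its mean by only about $j^{-1/6}$. See Section A.5. ∎

### 4.2. The mean squared error of stratified difference-in-means

Let $\hat\tau=\sum_xn(x)\{\hat\mu(x,1)-\hat\mu(x,0)\}/n$, where the mean of an empty cell is zero. Let $\hat\kappa_x$ be the sample version of the last expression for $\kappa_x$ in (4). Set it to zero if it is undefined or exceeds $n(x)$ in absolute value. Define
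$$
\tilde\tau=\hat\tau-\frac1n\sum_x\hat\kappa_x.
$$
Bias corrections of this order are familiar for adaptive designs (Coad and Ivanova, 2001).

**Theorem 4.2.** Under the design of Section 4.1, uniformly on $\mathcal P_\delta$,
$$
E\tilde\tau-\tau=o(n^{-3/2}),\qquad E(\tilde\tau-\tau)^2=\frac vn+\frac D{n^2}+o(n^{-2}).
$$
Let $b$ be either $\sum_x\kappa_x$ or a smooth, compactly supported function of the stratum probabilities and cell means. Let $\hat b$ be its plug-in estimate. Then the mean squared error expansion holds for $\tilde\tau+\hat b/n$ with $D+b^2+2\xi b$ in place of $D$. The first choice of $b$ gives $\hat\tau$.

*Proof outline.* A stochastic expansion shows that $\mathcal E_n$ converges uniformly to a continuous function. The identity behind Theorem 3.1 identifies that function as $D$. See Section A.6. ∎

**Corollary 4.1.** If all strata are active, the bounds in parts 1 and 2 of Theorem 3.1 are sharp, even among designs that meet the caps on the support of $q$ for large $n$. In Theorem 3.2, the factor $1-\eta$ cannot be replaced by any number greater than one.

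*Proof.* The support of $q$ lies in some $\mathcal P_\delta$, so $\tilde\tau$ attains the bound in part 2. Integration by parts gives
$$
\int(D+b^2+2\xi b)\,q=\int\{D-\beta^2+(b-\beta)^2\}\,q.
$$
The stratum probabilities and cell means are smooth coordinates on $\Theta$. Hence $b$ can approximate $\beta$ in $L^2(q)$, and the bound in part 1 can be approached arbitrarily closely.

For the last claim, fix $L$ and take $z_1=\varepsilon\sqrt n$ with $\varepsilon$ small. Then $\mathcal Z(z_1,Lz_1)$ is a fixed subset of some $\mathcal P_\delta$, on which $\tau\asymp\varepsilon$ and $\theta=O(\varepsilon)$. Since $\kappa=v/\tau$ and $\xi\tau=v$, the coefficient of $n^{-2}$ for $\hat\tau$ is $As^2+2(\xi v)/\tau$.

On this set, $\xi\rho=\{\sigma^2(0)-\sigma^2(1)\}/\tau=O(1)$, so $\xi v=O(1)$. The coefficient is therefore $C(\rho)(v/\tau)^2\{1+O(\varepsilon)\}$. Let $n\to\infty$ with $\varepsilon$ sufficiently small. ∎

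## 5. Numerical Illustration

Table 1 evaluates the formulas for normal responses with equal variances at $z=2.8$, which corresponds to nominal power of 80%. The second column is a rigorous bound at this $z$. The last two columns are leading terms for large $z$ and only indicate the scale of the loss. No simulation is involved.

**Table 1.** Relative excess over Armstrong's bound.

| $\rho$ | Proposition 3.1 | $C(\rho)/z^2$ (any estimator) | $D/(nv)$ (negligible bias) |
|---|---|---|---|
| 0.40 | 7.4% | 14.9% | 27.6% |
| 0.30 | 7.4% | 22.5% | 35.2% |
| 0.25 | 17.7% | 29.8% | 42.5% |
| 0.20 | 17.7% | 41.5% | 54.2% |

For comparison, the setting with $c=13$ in Table 1 of Xin and Ma (2024) has $z\approx27$ and $D/(nv)\approx0.6\%$. This is consistent with the close agreement between their simulations and the first-order bound.

## 6. Conclusion

The achievability theorem of Xin and Ma (2024) does not extend uniformly to effects of order $n^{-1/2}$ when an active cap must hold in expectation. With one stratum and means near the cap, the unavoidable relative loss has sharp leading term $C(\rho)/z^2$. For fixed distributions with all strata active, Theorems 3.1 and 4.2 determine the next term of the efficiency bound.

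Our upper bounds assume finitely many strata, exponential moments and immediate responses. They do not cover inactive strata. The exact minimax risk at a fixed, moderate value of $z$ remains open.

## Appendix A. Proof of Main Results

Within a stratum, write $\mu_w,\sigma_w^2,N_w$ for $\mu(x,w),\sigma^2(x,w),n(x,w)$, and put $\rho_1=\rho=\rho_x$ and $\rho_0=1-\rho$. Define
$$
S_w=\sum_{X_i=x,\,W_i=w}(Y_i-\mu_w),\qquad\Delta=N_1-n(x)\rho.
$$
In an active stratum, also define
$$
U=\frac{S_1}{\rho_1^2}+\frac{S_0}{\rho_0^2},\qquad G=-\frac{S_0+S_1}{\tau_x},\qquad\text{so that}\quad H_x=\tau_x(\Delta-G). \tag{6}
$$
Given the covariates, the $S_w$ from all cells are orthogonal martingales. Thus $ES_w^2=\sigma_w^2EN_w$. By Burkholder's inequality, $S_w/\sqrt n$ has bounded moments of every order.

### A.1. An identity for the excess risk

In Sections A.1–A.3, $E$ and $\|\cdot\|_k$ refer to the joint law of $\theta$ and the data. We may assume $ET^2<\infty$.

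The assignment rule does not depend on $\theta$, so the score for $\theta_x$ is $n(x)-np(x)$ and the score for $\theta_{xw}$ is $S_w$. The score along $\xi$ is therefore
$$
S=\sum_i(\tau_{X_i}-\tau)+\sum_x(S_1/\rho_1-S_0/\rho_0).
$$
Orthogonality and (6) give
$$
E_\theta S^2=nv-\sum_xv_x'(\rho_x)E_\theta\Delta=nv+\sum_x\lambda_xE_\theta H_x. \tag{7}
$$
Put $R=n(T-\tau)-S$. Lemma B.1 with $h=T-\tau$ yields $E\{(S+R)(S+\beta)\}=nEv$. Also $E(S\beta)=0$. Solving for $E(SR)$, substituting into $E(S+R)^2$ and using (7), we obtain
$$
E\mathcal E_n=ER^2-2E(R\beta)=E(R-\beta)^2-E\beta^2. \tag{8}
$$

### A.2. Proof of Theorem 3.1

To cover Theorem 3.2 as well, let $\theta=\varepsilon t$, where $t$ has a fixed smooth prior, $0<\varepsilon\le1$ and $\nu=n\varepsilon^2\to\infty$. Call a function of $\theta$ *tame* if, for every $k\ge0$, its derivatives of order $k$ are $O(\varepsilon^{-k})$ on the support of the prior.

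Assume that the set of active strata is constant on this support. Assume also that $p(x)$, $\sigma_w^2$, $\rho_w$ and their reciprocals are tame, as are $\tau_x$ and, for active strata, $\varepsilon/\tau_x$. These conditions hold in Theorem 3.1 with $\varepsilon=1$. We prove that, for $\iota\in\{0,1\}$,
$$
\varepsilon^2E(R-\iota\beta)^2\ge\varepsilon^2ED-o(1). \tag{9}
$$
Both $\varepsilon^2D$ and $\varepsilon\|\beta\|_4$ are bounded. By passing to subsequences, we may therefore assume that $\varepsilon\|R\|_2$ is bounded.

**Step 1: the allocation converges.** Fix an active stratum and write $\partial_w=\partial/\partial\theta_{xw}$. Then
$$
\partial_w\mu_w=\sigma_w^2,\qquad\partial_wS_w=-N_w\sigma_w^2,\qquad\partial_w\rho=-\rho_w\sigma_w^2/\tau_x.
$$
Since $T$ does not depend on $\theta$, direct differentiation gives $\partial_wR=\sigma_w^2\Delta/\rho_w+(\partial_w\rho)U$.

The vector fields $u=\sum_w\rho_w^{-2}\partial_w$ and $g=-\tau_x^{-1}\sum_w\partial_w$ have scores $U$ and $G$. They satisfy
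$$
uR=A\Delta-\kappa U,\qquad u\Delta=\kappa\,n(x),\qquad g\Delta=-s^2n(x). \tag{10}
$$
Lemma B.1 with the field $u$ and $h=R\Delta$ gives
$$
E(A\Delta^2)=E(\kappa U\Delta)-E\{\kappa\,n(x)R\}-E\{R\Delta(U+\beta_u)\}.
$$
We have $|\Delta|\le n$ and $\|U\|_2=O(\sqrt n)$, while $\kappa$, $\|R\|_2$ and $\|\beta_u\|_2$ are $O(1/\varepsilon)$. Hence $E(\Delta/n)^2=O(\nu^{-1/2})$. With $m=np(x)$, it follows that $N_w/m-\rho_w\to0$ in every $L^k$.

**Step 2: a test function.** Define
$$
\tilde U=\frac U{\sqrt m},\quad\tilde G=\frac{\varepsilon G}{\sqrt m},\quad\tilde\Delta=\frac{\varepsilon\Delta}{\sqrt m},\quad
\tilde u=\frac u{\sqrt m},\quad\tilde g=\frac{\varepsilon g}{\sqrt m},\quad\tilde\kappa=\varepsilon\kappa,\quad\tilde s=\varepsilon s.
$$
Applying $\tilde u$ or $\tilde g$ to a tame function gives $O(\nu^{-1/2})$. The norms $\|\beta_{\tilde u}\|_4$ and $\|\beta_{\tilde g}\|_4$ are also $O(\nu^{-1/2})$. By Step 1 and (10), up to errors that tend to zero in every $L^k$,
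$$
\tilde u\tilde U=-A,\qquad\tilde u\tilde G=\tilde u\tilde\Delta=\tilde\kappa,\qquad\tilde g\tilde G=\tilde g\tilde\Delta=-\tilde s^2. \tag{11}
$$
Fix a smooth bounded function $f$ with bounded derivative, such that $f(y)$ lies between $0$ and $y$. Put
$$
\tilde V=\tilde\Delta-\tilde G,\qquad F=\tilde G+f(\tilde V),\qquad Q_x=F\tilde U+\tilde\kappa.
$$
All moments of $F$ and $Q_x$ are bounded. By (11), $\tilde uF=\tilde\kappa+o(1)$ and $\tilde gF=-\tilde s^2+o(1)$ in every $L^k$. Applying Lemma B.1 to $hF$ and using Hölder's inequality, we get
$$
E(hQ_x)=-E(F\,\tilde uh)+o(1)\|h\|_2. \tag{12}
$$

In particular, $E(hQ_x)\to0$ for tame $h$. Taking $h=\tilde\kappa$ gives $E(\tilde\kappa F\tilde U)=-E\tilde\kappa^2+o(1)$.

We also have $E(\varepsilon\beta Q_x)\to0$. Indeed, $\varepsilon\beta$ is a tame function plus tame multiples of the logarithmic derivatives of the fixed prior of $t$. The latter can be approximated in $L^2$ by smooth functions of $t$.

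Now take $h=Q_x$, then $h=Q_{x'}$ with $x'\ne x$, then $h=\varepsilon R$ in (12). Up to $o(1)$ terms,
$$
EQ_x^2=E(AF^2+\tilde\kappa^2),\qquad E(Q_xQ_{x'})=0,\qquad E(\varepsilon RQ_x)=-E(AF\tilde\Delta+\tilde\kappa^2). \tag{13}
$$

**Step 3: the bound.** Step 1 gives $\|\tilde V\|_2=o(\sqrt\nu)$. Lemma B.1 with the field $\tilde g$, together with (11), therefore shows that
$$
E[A\tilde G\{\tilde V-f(\tilde V)\}]\to0.
$$
Since $\tilde\Delta-F=\tilde V-f(\tilde V)$ and $f(y)\{y-f(y)\}\ge0$, we obtain $E(AF\tilde\Delta)\ge E(AF^2)-o(1)$. Put $Q=\sum_{x\text{ active}}Q_x$. By (13),
$$
\varepsilon^2E(R-\iota\beta)^2\ge-2E\{\varepsilon(R-\iota\beta)Q\}-EQ^2\ge\sum_{x\text{ active}}E(AF^2+\tilde\kappa^2)-o(1). \tag{14}
$$
Lemma B.1 with $\tilde g$ also shows that $E(AF\tilde G)$ and $E(A\tilde G^2)$ both equal $E(A\tilde s^2)+o(1)$. The inequality $F^2\ge2F\tilde G-\tilde G^2$ now gives (9).

Take $\varepsilon=1$. Part 1 follows from (8) and (9) with $\iota=1$. In part 2, $E_\theta R\to0$ uniformly, so $E(R\beta)\to0$, and we use $\iota=0$.

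For part 3, choose $f(y)=y$ on $[-k,k]$. Then $F=\tilde\Delta$ whenever $|\tilde V|\le k$, and $\tilde V$ is tight under each $\theta$. Hence $\liminf_k\liminf_nE_\theta F^2\ge\omega_x^2(\theta)$. Apply Fatou's lemma in (14), first in $n$ and then in $k$. ∎

### A.3. Proof of Theorem 3.2

Write $(\theta_0,\theta_1)=\varepsilon\ell\,(-r,1-r)$, with $r$ in the interior of $I$ and $\ell>0$. Let $\sigma^2$ be the variance of $P_\circ$.

The functions $(\mu_w-c)/\varepsilon$ extend smoothly to $\varepsilon=0$. As $\varepsilon\to0$, the following limits therefore hold with all derivatives, uniformly on compact sets of $(r,\ell)$:
$$
\frac\tau\varepsilon\to\sigma^2\ell,\qquad\rho\to r,\qquad\varepsilon\kappa\to\frac1{r(1-r)\ell},\qquad\frac{As^2}{\kappa^2}\to C(r),\qquad\varepsilon\xi\to\frac1{r(1-r)}\frac\partial{\partial\ell}.
$$
Also $\pi^N\to1/2$. Thus the cap is active for small $\varepsilon$, and the tameness conditions of Section A.2 hold.

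Let $r$ and $\ell$ be independent. Give $r$ a smooth prior supported in the interior of $I$. Give $\ell$ the density
$$
q_2(\ell)\propto\ell\,\chi\{(\log\ell)/\Lambda\}^4,
$$
where $\chi$ is a nonzero smooth function supported in $(0,1)$. The Jacobian of $(r,\ell)\mapsto\theta/\varepsilon$ has absolute value $\ell$, so this defines a smooth prior for $t=\theta/\varepsilon$. Since $\int\chi^3\chi'=0$,
$$
\lim_{\varepsilon\to0}\frac{E\beta^2}{E\kappa^2}=\frac{\int(q_2')^2/q_2}{\int q_2/\ell^2}=1+\frac{16\int\chi^2(\chi')^2}{\Lambda^2\int\chi^4}.
$$
Choose $\Lambda$ to make this at most $1+\eta/2$.

Recall that $C\ge1$ and that $\varepsilon^2E\kappa^2$ has a positive limit. By (8) and (9), along any sequence with $\varepsilon\to0$ and $n\varepsilon^2\to\infty$, we eventually have
$$
E\mathcal E_n\ge(1-\eta)E\{C(\rho)\kappa^2\}. \tag{15}
$$
The sequence of designs and estimators was arbitrary. Hence (15) holds for all of them once $\varepsilon$ is below a constant and $n\varepsilon^2$ is above a constant.

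For small $\varepsilon$, the support of the prior lies in $\mathcal Z(a\varepsilon\sqrt n,La\varepsilon\sqrt n)$ for constants $a,L>0$. Set $\varepsilon=z_1/(a\sqrt n)$. By (15), $\mathcal E_n\ge(1-\eta)C(\rho)\kappa^2$ at some point of the support. Divide by $nv$, and use (2) and $\kappa^2/(nv)=z^{-2}$. ∎

### A.4. Proof of Proposition 3.1

Take $\sigma=1$, so that $v(\pi)=1/\{\pi(1-\pi)\}$, and assume $\operatorname{Var}_P(T)<\infty$. Let $\pi=E_PN_1/n$ and $\pi'=E_{P'}N_1/n$, and put $a=1/(\sqrt n\,\tau)$. The two constraints give
$$
y:=\rho-\pi\ge0,\qquad\pi-\pi'\ge a-y.
$$
The likelihood ratio for mean shifts $h_w$ is $\exp\{\sum_w(h_wS_w-N_wh_w^2/2)\}$, which is differentiable in $L^2(P)$. Unbiasedness therefore gives $E_P(TS_1)=1$ and $E_P(TS_0)=-1$. In particular, $0<\pi<1$. The residual
$$
R=n(T-\tau)-S_1/\pi+S_0/(1-\pi)
$$
is orthogonal to $1$, $S_0$ and $S_1$. Consequently,
$$
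n^2\operatorname{Var}_P(T)=nv(\pi)+E_PR^2.
$$
Unbiasedness at $P'$ gives $E_{P'}R=\sqrt n\,(\pi-\pi')v(\pi)$.

Under $P$, the variable $Z=(S_0+S_1)/\sqrt n$ is standard normal for every design. The likelihood ratio of $P'$ to $P$ is $e^{Z-1/2}$. Thus
$$
(E_{P'}R)^2=[E_P\{R(e^{Z-1/2}-1-Z)\}]^2\le(e-2)E_PR^2.
$$
We have $v'(\rho)=-(1-2\rho)v^2$, and $v''(t)/2\ge v(t)^2\ge v^2$ for $0<t\le\rho$. It follows that
$$
n\operatorname{Var}_P(T)-v\ge v^2\left\{(1-2\rho)y+y^2+\frac{(a-y)_+^2}{e-2}\right\}.
$$
The last two terms in braces sum to at least $a^2/(e-1)$. If $1-2\rho\ge2a/(e-2)$, the first and last terms sum to at least $a^2/(e-2)$. Both claims follow because $va^2=z^{-2}$. ∎

### A.5. Proof of Theorem 4.1

First consider one stratum with $m$ subjects, with a subscript $j$ denoting values after $j$ subjects. Let $\mathcal F_j$ be the history at that time.

Call an event *typical* if its complement has probability $O(m^{-k})$ for every $k$, uniformly on $\mathcal P_\delta$. Write $Z=O_*(a_m)$ if $\{|Z|\le m^\eta a_m\}$ is typical for every $\eta>0$. We use three standard facts.

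* An intersection of polynomially many uniformly typical events is typical.
* If the martingale differences $\zeta_j$ have uniformly bounded moments of every order and the $a_j$ are deterministic, then $\sum a_j\zeta_j=O_*\{(\sum a_j^2)^{1/2}\}$. This follows from Burkholder's inequality.
* If the moments of $Z$ grow polynomially, then $Z=O_*(m^a)$ implies $\|Z\|_k=O(m^{a+\eta})$ for all $k$ and $\eta>0$. This applies to every variable whose expectation we take below.

Truncation ensures that $N_{jw}\ge j\alpha_j/2$ typically. The sample means and variances thus have errors $O_*(j^{-1/2})$. Typically, the estimated constraint is then active, and
$$
\hat\rho_j-\rho=O_*(j^{-1/2}),\qquad N_{j1}-j\hat\rho_j=\frac{H_j+j^{-1/8}}{\hat\tau_j}. \tag{16}
$$
Put $V_j=H_j/\tau=\Delta_j-G_j$. Then
$$
V_{j+1}=V_j+(\pi_j-\rho)+\zeta_{j+1},
$$
where the $\zeta_j$ are martingale differences with bounded moments.

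Let $j_0=\lceil m^{1/8}\rceil$ and $d=m^{-1/12}/4$. By (5) and (16), the following typically hold together:

* $|V_{j_0}|\le m^{1/4}$;
* $(\pi_j-\rho)\operatorname{sign}(V_j)\le-d$ whenever $j_0\le j<m$ and $|V_j|>m^{1/4}$;
* $|\sum_{j<i\le m}\zeta_i|\le m^{1/24}\sqrt{m-j}$ for all $j<m$.

Suppose $V_m>m^{1/4}$. Let $m-t$ be the last index in $[j_0,m)$ at which $V_j\le m^{1/4}$. Then, for large $m$,
$$
V_m\le m^{1/4}+1-d(t-1)+m^{1/24}\sqrt t\le m^{1/4}+2+m^{1/6}\le2m^{1/4}.
$$
The lower tail is symmetric, so $V_m=O_*(m^{1/4})$.

By (16), the truncation in (5) is therefore typically inactive, and
$$
V_{j+1}=(1-j^{-1/3})V_j-j^{-1/3}j^{-1/8}/\tau+\zeta_{j+1}+O_*(j^{-1/2}).
$$
Iterate this from $m'=m-\lceil m^{2/5}\rceil$. The weights $a_j=\prod_{j<i<m}(1-i^{-1/3})$, for $m'\le j<m$, satisfy
$$
\sum a_jj^{-1/3}=1-O(e^{-m^{1/15}}),\qquad\sum a_j^2\le\sum a_j\le m^{1/3}.
$$
With $M=\sum a_j\zeta_{j+1}$, we conclude that
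$$
V_m=M-m^{-1/8}/\tau+O_*(m^{-1/6}),\qquad M=O_*(m^{1/6}),\qquad E(M\mid\mathcal F_{m'})=0. \tag{17}
$$
Hence $EH_m=-m^{-1/8}\{1+o(1)\}$ uniformly.

For several strata, condition on the covariates and take $m=n(x)$. The event $\min_xn(x)<\delta n/2$ has exponentially small probability, and the theorem follows. ∎

### A.6. Proof of Theorem 4.2

**One stratum.** Let $K_m$ be the martingale whose four coordinates are the centered sums of $Y_i$ and $Y_i^2$ in the two arms. The variables $S$, $U$ and $G$ are linear in $K_m$.

The class $\mathcal P_\delta$ is weakly compact, and all moments are continuous on it. Take any sequence $P_m\to P$ in this class. By (17), $N_w/m\to\rho_w$ in probability. The martingale central limit theorem then shows that $K_m/\sqrt m$ converges, with all moments, to a centered normal vector whose law depends only on $P$.

Taylor expansion in $\Delta/m=O_*(m^{-1/2})$ gives
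$$
m(\hat\tau-\tau)=S-\frac{\Delta U}m+\frac{\Delta^2}{m^2}\left(\frac{S_1}{\rho_1^3}-\frac{S_0}{\rho_0^3}\right)+O_*(m^{-1}).
$$
Also, $\hat\kappa-\kappa$ is a linear form in $K_m/m$ plus $O_*(m^{-1})$. Substitute $\Delta=G+V_m$ and use (17). The residual $R=m(\tilde\tau-\tau)-S$ becomes
$$
R=-\kappa-\frac{GU}m-\frac{MU}m+\frac{\Phi(K_m/\sqrt m)}{\sqrt m}+O_*(m^{-5/8}), \tag{18}
$$
where $\Phi$ is an odd polynomial whose coefficients are continuous on $\mathcal P_\delta$.

Since $K_m-K_{m'}=O_*(m^{1/5})$ and $E(M\mid\mathcal F_{m'})=0$,
$$
E(MU)=E\{M(U_m-U_{m'})\}=o(m^{1/2}),\qquad E(MSU)=E\{M(S_mU_m-S_{m'}U_{m'})\}=o(m).
$$
Moreover, $E\Delta=EV_m=o(1)$, so $E(GU)=-\kappa m+o(1)$. The mean of $\Phi$ vanishes under the normal limit. Therefore (18) gives
$$
ER=o(m^{-1/2}),\qquad ER^2\to As^2+\kappa^2=D. \tag{19}
$$
By compactness, both statements hold uniformly on $\mathcal P_\delta$.

Next, (18) gives
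$$
E(SR)=-\frac{E(SGU)}m+E\left\{\frac S{\sqrt m}\Phi(K_m/\sqrt m)\right\}+o(1).
$$
The second term converges by moment convergence. For $J\in\{S,G,U\}$, we have $E(JN_w)/m=\pm E(JG)/m+o(1)$, which converges. Hence the first term converges by Lemma B.2. Both limits depend only on $P$.

By (7), $\mathcal E_m=2\lambda EH_m+2E(SR)+ER^2$. Thus $\mathcal E_m(P_m)$ tends to a limit $\mathcal E_\infty(P)$ whenever $P_m\to P$. On a compact metric space, this implies that $\mathcal E_\infty$ is continuous and that the convergence is uniform.

To identify the limit, take a smooth prior on tilts of $P$ small enough to lie in $\mathcal P_{\delta/2}$. Equations (8) and (19) give $\int\mathcal E_\infty\,q=\int D\,q$. Shrinking the prior to $P$ yields $\mathcal E_\infty(P)=D(P)$. Since $EH_m\to0$, the expansion for one stratum follows.

**Several strata.** Write $n(\tilde\tau-\tau)=B+\sum_xZ_x$, where
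$$
B=\sum_i(\tau_{X_i}-\tau),\qquad Z_x=n(x)\{\hat\mu(x,1)-\hat\mu(x,0)-\tau_x\}-\hat\kappa_x.
$$
Given the covariates, the $Z_x$ are independent. Outside an exponentially unlikely event, their conditional means are $o(n^{-1/2})$, and their conditional second moments are
$$
n(x)v_x(\rho_x)+A_xs_x^2+\kappa_x^2+o(1).
$$
We have $EB=0$ and $EB^2=n\operatorname{Var}(\tau_X)$, so all cross terms are $o(1)$. This proves both claims about $\tilde\tau$.

**Other corrections.** Adding $\hat b/n$ changes $n^2E(\tilde\tau-\tau)^2$ by $E\hat b^2+2E(R\hat b)+2E(S\hat b)$, where now $R=n(\tilde\tau-\tau)-S$. The first term tends to $b^2$. The second tends to zero by (19), applied in each stratum.

Finally, $\hat b-b$ is linear in the centered sample frequencies and moments, up to $O_*(n^{-1})$. After linearization, the covariance of $S$ with $n(x)/n$ is $p(x)(\tau_x-\tau)$. Its covariance with the $k$th sample moment in cell $(x,w)$ tends to $(2w-1)\operatorname{Cov}\{Y(w)^k,Y(w)\mid X=x\}/\rho_w$. These are the derivatives along $\xi$ of the corresponding population quantities. Hence $E(S\hat b)\to\xi b$ uniformly. ∎

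## Appendix B. Auxiliary Lemmas

**Lemma B.1.** Let $q$ be a smooth prior and let $a$ be a smooth vector field with score $S_a$. Put $\beta_a=\operatorname{div}(qa)/q$. Then $\beta_a\in L^4(q)$. If $h$ is a function of $\theta$ and the data that is continuously differentiable in $\theta$, then
$$
E(ah)=-E\{h(S_a+\beta_a)\},
$$
provided both integrands are integrable.

*Proof.* If $q=\varphi^4$, then $q|\nabla\log q|^4=256|\nabla\varphi|^4$ wherever $q>0$. This gives the first claim.

Let $\mathcal L_\theta$ be the likelihood. For fixed data, $\int\operatorname{div}(hq\mathcal L_\theta a)\,d\theta=0$, because $q$ has compact support. Expand the divergence and integrate over the data. ∎

**Lemma B.2.** In one stratum with $m$ subjects, let $J_k=\sum_{i\le m}\phi_k(W_i,Y_i)$ for $k=1,2,3$. Suppose each $\phi_k(w,Y(w))$ has mean zero and a finite third absolute moment. Write $E_w$ for expectation in arm $w$. Then
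$$
E(J_1J_2J_3)=\sum_w\Big\{E_w(\phi_1\phi_2\phi_3)\,EN_w+\sum_{\rm cyc}E_w(\phi_2\phi_3)\,E(J_1N_w)\Big\},
$$
where the inner sum runs over cyclic permutations of $(1,2,3)$.

*Proof.* Expand the increment of the product at step $i$. Terms containing exactly one new factor have mean zero. The term with three new factors gives the first summand after summing over $i$.

A term with two new factors has mean $\sum_wE_w(\phi_2\phi_3)E(J_{1,i-1}I\{W_i=w\})$, where $J_{1,i-1}$ is the partial sum. This partial sum may be replaced by $J_1$, because the remaining increments have conditional mean zero given $W_i$ and the past. Summing over $i$ completes the proof. ∎
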